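\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\fc}{\mathord{\triangledown}}
\newcommand{\ns}{\mathord{\triangleright}}
\newcommand{\ifc}{\mathord{\vartriangle}}
\newcommand{\ins}{\mathord{\triangleleft}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\rt}{\mathord{\rightarrow}}
\newcommand{\lf}{\mathord{\leftarrow}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\Nodes}{\mathcal N}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\nx}{\mathrm{next}}
\newcommand{\rk}{\mathrm{rk}}

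\title{Numerical Constraints at Every Node of a Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic $\mu$TLIN of B\'arcenas and Lavalle compares the number of nodes of an entire finite tree that satisfy a formula with a binary constant. Its satisfiability problem is EXPTIME-complete. We add relative constraints, which count, from each node, the distinct nodes reached by a two-way regular path. They may be nested, negated and placed inside fixpoints, but they contain no free fixpoint variables. We decide satisfiability in time $2^{w\cdot n^{O(1)}}$, where $n$ is the size of the formula and the width $w$ is defined from the ranks of matrices associated with the paths. The logic $\mu$TLIN has width one. The problem stays in EXPTIME whenever each counted path either has ambiguity bounded by a fixed constant or is compared with a unary threshold.

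The factor $w$ cannot be replaced by $w^{1-\varepsilon}$, and free variables in relative constraints make the problem 2EXPTIME-hard at bounded width. We also prove that emptiness and containment for the counting XPath language CPath are 2EXPTIME-complete, which refutes a published EXPTIME bound. That bound does hold when no path compared with a binary constant mixes upward and downward steps.
\end{abstract}

\section{Introduction}
Numerical conditions on XML documents are usually relative to a context node. The XPath query
\[
\dn^+\!:\mathit{sec}\,\big[\,\dn^+\!:\mathit{par}\,[\,\dn:\mathit{fig}>3\,]>1000\,\big]
\]
selects the sections containing more than $1000$ paragraphs that each have more than $3$ figures as children. It needs one count for every section and one for every paragraph. A global condition, such as ``the document has more than $1000$ paragraphs'', needs a single count.

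B\'arcenas and Lavalle \cite{BL14} introduced $\mu$TLIN, a two-way $\mu$-calculus on finite trees with global conditions. Their main theorem is that satisfiability is EXPTIME-complete with constants in binary. To count relative to a node, they mark that node with a proposition that is true exactly once. This serves one context node per constraint, so it does not cover the query above.

In this paper we extend the EXPTIME theorem to constraints that are evaluated at all nodes at once. The difficulty is that the regions of different context nodes overlap, and may cut a given subtree in exponentially many ways. Keeping a counter for each way gives a doubly exponential algorithm. We show that the cost is governed instead by the linear dimension of these overlaps, which is small for large classes of paths.

\subsection*{Motivations and Related Work}
Counting among the children of each node is possible in EXPTIME, both with graded modalities \cite{BGLS11} and with Presburger constraints \cite{SSMH04}. For deeper regions, the closest work besides \cite{BL14} and its sequel \cite{Bar15} is that of B\'arcenas, Genev\`es, Laya\"ida and Schmitt \cite{BGLS10}. They count along restricted regular paths without tests, and our relative constraints generalize their operator. Their exponential time logic forbids counting under fixpoints and under other counting operators.

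Two-variable logic can count from every node along the basic tree relations, at a higher price. On finite trees it is EXPSPACE-complete with thresholds \cite{BCK17} and 2EXPTIME-complete with congruences \cite{BC17}. Global Presburger constraints can be added to monadic second-order logic on trees, under restrictions on the quantifiers \cite{KR03,HPR24}. These results give decidability for very expressive logics, but not an elementary bound.

Several of our tools are classical. We summarize the excursions of a two-way automaton by relations on states, as in \cite{She59,Var98}. The connection between ambiguity and matrix rank comes from lower bounds for word automata \cite{Sch78,HSK02}. Guessing global information before building an automaton is the method used for nominals in \cite{SV01}. Comparing addresses by walking up and down a tree is a standard device in lower bounds, see for instance \cite{CL09}. Our contribution is to bound the state needed for simultaneous counting in terms of rank, and to prove the accompanying lower bounds.

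\subsection*{Contributions and Outline}
Section~\ref{sec:logic} defines the logic $\mu$TLINR. It extends $\mu$TLIN with relative thresholds and congruences, whose arguments and tests are closed formulas. It also drops the restrictions of \cite{BL14} on unguarded variables and on variables under opposite modalities. We define the width of a formula, and show that it is polynomial for paths of bounded ambiguity.

Section~\ref{sec:paths} translates the query language CPath of \cite{BL14} into the logic. The width is polynomial if no path compared with a binary constant mixes upward and downward steps.

Section~\ref{sec:lower} contains the lower bounds. Emptiness for full CPath is 2EXPTIME-hard, so the EXPTIME bound for CPath in the last corollary of \cite[Section~8]{BL14} is false. No satisfiability algorithm runs in time $2^{w^{1-\varepsilon}n^{O(1)}}$ on formulas of size $n$ and width $w$. Free variables in relative constraints lead to 2EXPTIME-hardness at bounded width.

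Section~\ref{sec:profiles} bounds the information that has to cross an edge of a model. Section~\ref{sec:sat} then proves the main result, Theorem~\ref{thm:main}: satisfiability is decidable in time $2^{w\cdot n^{O(1)}}$. The upper bound of \cite{BL14} is contained in the case $w=1$, and our proof does not use it. The same time suffices with one additional linear inequality between global counts.

\section{A Modal Tree Logic with Relative Numerical Constraints}\label{sec:logic}

\subsection{Syntax and semantics}

\begin{defi}[Trees]
A tree is finite, nonempty, ordered and unranked. Each node is labeled with a set of propositions, and $\Nodes$ denotes the set of nodes. The \emph{moves} are $\fc$ (first child), $\ns$ (next sibling), and their converses $\ifc$ and $\ins$. An \emph{edge} is a pair $e=(u,v)$ of nodes related by a move, and $\bar e=(v,u)$.
\end{defi}

The edges form an undirected tree of degree at most three. The usual axes are regular expressions over moves: child is $\dn=\fc\ns^*$, parent is $\up=\ins^*\ifc$, the sibling axes are $\rt=\ns$ and $\lf=\ins$, and proper descendant and ancestor are $\dn^+$ and $\up^+$. In \cite{BL14} labels are nonempty. This makes no difference, since an unused proposition can be added to every node.

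\begin{defi}[Syntax]
The formulas of $\mu$TLINR are
\[
\phi::=\top\mid p\mid x\mid\neg\phi\mid\phi\vee\phi\mid\dia{m}\phi\mid\mu x.\phi\mid(\phi>k)\mid\dia{A}^{\kappa}\phi .
\]
Here $m$ is a move, and $\kappa$ is a threshold ``$>k$'' or a congruence ``$\equiv j\bmod k$''. All numbers are natural numbers in binary, and moduli are positive. A \emph{path automaton} $A=(Q,q_0,F,\Delta)$ is a finite nondeterministic automaton whose transitions are labeled by moves or by tests $\psi?$, where $\psi$ is a formula.

We call $(\phi>k)$ a \emph{global constraint} and $\dia{A}^\kappa\phi$ a \emph{relative constraint}. Each variable occurs under an even number of negations below its binder. The argument and the tests of a relative constraint are closed formulas.
\end{defi}

Relative constraints may occur anywhere in a formula, global constraints may contain free variables, and fixpoints may alternate. The \emph{size} of a formula is its length when equal tests are stored only once. We use the usual Boolean abbreviations, and we write path automata as regular expressions, with $\top?$ for empty transitions.

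\begin{defi}[Semantics]
A \emph{walk} of $A$ on a tree is a sequence of transitions through pairs (node, state). A move changes the node accordingly. A test keeps the node and must be true there. A walk from $(x,q_0)$ to a pair $(y,q)$ with $q\in F$ is \emph{accepting}, and then $A$ \emph{selects} $y$ from $x$.

The formula $\dia{A}^\kappa\phi$ holds at $x$ if the number of distinct nodes in $\sem\phi$ that $A$ selects from $x$ satisfies $\kappa$. The formula $(\phi>k)$ denotes $\Nodes$ if $|\sem\phi|>k$, and $\emptyset$ otherwise. The other operators have their usual meaning in the $\mu$-calculus. A tree \emph{satisfies} a closed formula $\phi$ if $\sem\phi\neq\emptyset$.
\end{defi}

The logic $\mu$TLIN embeds linearly into the formulas without relative constraints. Its child and parent modalities are $\dia{\fc}\mu y.(\phi\vee\dia{\ns}y)$ and $\mu y.(\dia{\ifc}\phi\vee\dia{\ins}y)$.

\begin{exa}
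The sections described in the introduction satisfy
$\mathit{sec}\wedge\dia{\dn^+}^{>1000}\big(\mathit{par}\wedge\dia{\dn}^{>3}\mathit{fig}\big)$.
The formula $\dia{(\dn\,(\neg\mathit{sec})?)^+}^{\equiv0\bmod 2}\mathit{fig}$ holds at a section that has an even number of figures outside its subsections.
\end{exa}

\subsection{Rank and width}

A path automaton is \emph{flat} if each test is $\top$, a proposition, or the negation of one of these. After cancelling double negations, each test of an arbitrary automaton $A$ is $\chi$ or $\neg\chi$, where $\chi$ does not begin with a negation. Replacing each distinct $\chi\neq\top$ by its own fresh proposition $p_\chi$ gives a flat automaton $A^\flat$.

\begin{defi}[Crossings]
Let $A$ be flat and let $e=(u,v)$ be an edge of a tree. Removing the edge leaves two components. Let $H_e$ be the one containing $v$. For $x\notin H_e$ and $y\in H_e$, define:
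\begin{itemize}
\item $\lambda_e$ is the set of pairs $(q,q')$ such that some walk from $(u,q)$ to $(v,q')$ meets $H_e$ only at its end;
\item $\Out_e(x)$ is the set of $q$ such that some walk from $(x,q_0)$ to $(v,q)$ meets $H_e$ only at its end;
\item $\In_e(y)$ is the set of $q$ such that some walk in the whole tree leads from $(v,q)$ to $y$ in a final state.
\end{itemize}
The \emph{type} of $e$ is $\tau_e=(m,\lambda_e,\lambda_{\bar e})$, where $m$ is the move from $u$ to $v$.
\end{defi}

Splitting a walk at its first visit to $H_e$ shows that $A$ selects $y$ from $x$ if and only if $\Out_e(x)\cap\In_e(y)\neq\emptyset$.

\begin{defi}[Rank and width]
Let $\tau$ be a type that occurs in some tree. Let $\mathcal S_\tau$ and $\mathcal U_\tau$ be the families of all sets $\Out_e(x)$ and $\In_e(y)$, respectively, over all trees and all edges $e$ of type $\tau$. The matrix $M_\tau$ has rows $\mathcal S_\tau$ and columns $\mathcal U_\tau$. Its entry at $(S,U)$ is $1$ if $S\cap U\neq\emptyset$, and $0$ otherwise. The \emph{rank} $\rk(A)$ is the largest rank over $\mathbb Q$ of a matrix $M_\tau$. If $A$ is not flat, then $\rk(A)=\rk(A^\flat)$.

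The \emph{width} of $\dia{A}^{>k}\psi$ is $\min(k+1,\rk(A))$, and that of $\dia{A}^{\equiv j\bmod k}\psi$ is $\rk(A)$. The width of a formula is the maximum of $1$ and the widths of all its relative constraints, including those in tests.
\end{defi}

Clearly $\rk(A)\leq2^{|Q|}$. We say that $A$ has \emph{ambiguity at most $d$} if, in every tree, $A^\flat$ has at most $d$ accepting walks from any node to any node. For $d=1$ we call $A$ \emph{unambiguous}. All the axes above are unambiguous.

\begin{prop}[Ambiguity]\label{prop:amb}
If $A$ has ambiguity at most $d\geq1$, then $\rk(A)\leq|Q|^d$.
\end{prop}
\begin{proof}
We may assume that $A$ is flat. Let $S=\Out_{e_1}(x)$ and $U=\In_{e_2}(y)$, where $e_1$ and $e_2$ have type $\tau$, possibly in different trees. Join a copy of $H_{\bar e_1}$ to a copy of $H_{e_2}$ by an edge $e$ with their common move. The result is a tree.

The set $\Out_e(x)$ and the relation $\lambda_e$ depend only on $H_{\bar e}$ and the move. Hence $\Out_e(x)=S$ and $\lambda_e=\lambda_{e_1}=\lambda_{e_2}$. The set $\In_e(y)$ depends on $H_{\bar e}$ only through $\lambda_e$, so $\In_e(y)=U$. Each $q\in S\cap U$ thus gives an accepting walk from $x$ to $y$ that first enters $H_e$ in state $q$. These walks are distinct, so $|S\cap U|\leq d$. By inclusion and exclusion,
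\[
M_\tau[S,U]=\sum_{J\subseteq Q,\ 1\leq|J|\leq d}(-1)^{|J|+1}\,\mathbf 1_{J\subseteq S}\,\mathbf 1_{J\subseteq U}.
\]
This writes $M_\tau$ as a sum of at most $|Q|^d$ matrices of rank at most one.
\end{proof}

\section{Counting Regular Path Queries}\label{sec:paths}

\subsection{Syntax and semantics}
We recall the language CPath from \cite{BL14}, where the descendant and ancestor axes are written with a star.

\begin{defi}[CPath]
Axes $\alpha$, paths $\varrho$, qualifiers $\beta$ and queries $\rho$ are given by
\begin{align*}
\alpha&::=\dn\mid\rt\mid\up\mid\lf\mid\dn^+\mid\up^+ &
\varrho&::=\top\mid\alpha\mid p\mid\alpha:p\mid\varrho/\varrho\mid\varrho[\beta]\\
\beta&::=\varrho>k\mid\beta\vee\beta\mid\neg\beta &
\rho&::=\varrho\mid/\rho\mid\rho\cup\rho\mid\rho\cap\rho\mid\rho\setminus\rho .
\end{align*}
Paths and queries denote sets of pairs of nodes. The path $\top$ relates all pairs, $p$ tests the label, $\alpha:p$ means $\alpha/p$, and $/$ is composition. The path $\varrho[\beta]$ keeps the pairs whose second node satisfies $\beta$. The query $/\rho$ keeps the pairs whose first node is the root. The qualifier $\varrho>k$ holds at $x$ if $\varrho$ relates $x$ to more than $k$ nodes, and $\varrho$ abbreviates $\varrho>0$.
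\end{defi}

A query is \emph{empty} if it denotes $\emptyset$ in every tree. The query $\rho_1$ is \emph{contained} in $\rho_2$ if $\rho_1\setminus\rho_2$ is empty, and equivalence is mutual containment. The three problems are thus polynomially equivalent.

The axes $\up,\up^+$ are \emph{upward}, the axes $\dn,\dn^+$ are \emph{downward}, and the path $\top$ counts as both. A path is \emph{monotone} if, outside its qualifiers, it has no upward step or no downward step.

\subsection{Logic characterization}
A path is a sequence of steps and tests, so it defines a path automaton $A_\varrho$ of linear size. We translate the qualifier $\varrho>k$ recursively into $\dia{A_\varrho}^{>k}\top$. Even for a monotone path such as $\dn^+\!:a/\dn^+\!:b$, this automaton has unbounded ambiguity. Additional tests remove the ambiguity.

\begin{lem}\label{lem:mono}
Every monotone path $\varrho$ is equivalent to an unambiguous path automaton with linearly many states. Its tests are $\top$, the tests of $A_\varrho$, and formulas $\dia{B}^{>0}\top$ or their negations, where $B$ is a segment of $\varrho$ or of its converse.
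\end{lem}
\begin{proof}
Suppose that $\varrho$ has no downward step. Write it as $B_0\,\up^+B_1\cdots\up^+B_m$, where each $B_i$ is a sequence of tests and steps $\up,\lf,\rt$. Each $B_i$ is a partial function that decreases the depth by a fixed number $j_i$. If $B_i(z)$ is defined, its proper ancestors are the ancestors of $z$ at distance greater than $j_i$. Hence, if $z'$ is an ancestor of $z$ and $B_i$ is defined at both, every proper ancestor of $B_i(z')$ is a proper ancestor of $B_i(z)$.

For $1\leq i<m$, the segment $B_i$ is followed by $\up^+$. So nothing is lost by starting $B_i$ at the nearest proper ancestor where it is defined. With $\chi_i=\dia{B_i}^{>0}\top$, replace $\up^+B_i$ by
\[
\up\,\big((\neg\chi_i)?\,\up\big)^*\,\chi_i?\,B_i \qquad(1\leq i<m).
\]
Under any interpretation of the flattened tests, the part before the last $\up^+$ now has at most one complete walk from each node. The length of the last $\up^+$ is fixed by the depth of the selected node. The automaton is therefore unambiguous. If $\varrho$ has no upward step, apply the construction to its converse and reverse the resulting automaton.
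\end{proof}

\begin{thm}[Query reasoning]\label{thm:query}
From a query $\rho$ one can compute in polynomial time a $\mu$TLINR formula that is satisfiable if and only if $\rho$ is not empty. Its width is at most $k+1$, where $k$ is the largest constant in $\rho$, or $0$ if there is none. If every qualifier $\varrho>k$ has a monotone path or a constant written in unary, the width is polynomial in the size of $\rho$.
\end{thm}
\begin{proof}
Translate qualifiers as above, using Lemma~\ref{lem:mono} for monotone paths. The size is polynomial because equal tests are stored once. Let $o$ be a fresh proposition. Put $t(\varrho)=\dia{A_\varrho}^{>0}o$ and $t(/\rho)=t(\rho)\wedge\neg\dia{\ifc}\top\wedge\neg\dia{\ins}\top$, and translate $\cup,\cap,\setminus$ by Boolean connectives. If $y$ is the only node labeled $o$, then $t(\rho)$ holds at $x$ exactly when $\rho$ relates $x$ to $y$. The required formula is $t(\rho)\wedge(o>0)\wedge\neg(o>1)$. Every relative constraint that does not come from a qualifier has threshold $0$. The bounds on the width follow from its definition and Proposition~\ref{prop:amb}.
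\end{proof}

\begin{exa}
The query $\dn[\dn[\dn>1]>1]$ is not empty, as a complete binary tree with four levels shows. The translation in \cite[Section~3]{BL14} turns the inner path $\dn[\dn>1]$ into a formula that implies $o\wedge(o=1)$ for a fresh proposition $o$. That formula holds at no more than one node, so the outer constraint becomes unsatisfiable. The next section shows that no polynomial time translation into $\mu$TLIN can repair this.
\end{exa}

\section{Lower Bounds}\label{sec:lower}

Let $L$ be decidable in time $2^{2^{P(N)}}$ on inputs of length $N$, where $P(N)\geq N$ is a polynomial. By \cite{CKS81}, $L$ is accepted by a one-tape alternating Turing machine in space $s=2^\ell$, where $\ell=P(N)+O(1)$. We take $\ell\geq2$.

We use a standard normal form. A configuration is a word $C$ of length $s$ over a fixed alphabet. One letter carries the state, and the first and last letters are end markers that never change. A nonhalting configuration has two successors $C^0$ and $C^1$, given by fixed local rules
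\[
C^c[i]=f_c\big(C[i-1],C[i],C[i+1]\big),
\]
with indices modulo $s$. The input is accepted if and only if there is a finite tree of configurations, rooted at the initial one, in which children are successors and the following holds:
\begin{quote}
$(\ast)$ universal configurations have both successors as children, existential ones have at least one, accepting ones have no children, and none is rejecting.
\end{quote}

\subsection{Paths that change direction}
A path can check that two bit strings differ, by guessing a position. If there are exactly $s$ candidates and at most $s-1$ of them differ from a given string, then one is equal to it. We use this to look up cells of the previous configuration.

\begin{thm}[Hardness of CPath]\label{thm:hard}
Emptiness of CPath queries is 2EXPTIME-hard. This holds for queries that use only the axes $\dn,\up,\dn^+,\up^+$, and in which every path compared with a constant greater than $2$ changes direction once.
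\end{thm}
\begin{proof}
A \emph{record} is a string of $t=\ell+O(1)$ bits coding an address below $s$ and a letter. Put $D=2t$ and $Z=2D+\ell+1$. We impose six conditions on a tree.

\smallskip\noindent
(C1) Each node has exactly one \emph{level} in $\{1,\dots,Z\}$, given by a proposition, and the root has level $1$. A node of level $i<Z$ has exactly two children of level $i+1$ if $D<i\leq D+\ell$, and exactly one otherwise. A node of level $D$ may also have children of level $1$. There are no other children.

\smallskip
The tree then splits into \emph{blocks}, each starting at a node of level $1$. A block begins with a \emph{stem} of $D$ nodes, and its child blocks hang from the last of these. Its $s$ nodes of level $Z$ are its \emph{cells}. Above each cell is an unbranched \emph{tail} of $D$ nodes, whose $j$-th node has level $D+\ell+j$.

\smallskip\noindent
(C2) Each cell stores, in propositions, its \emph{own} record and three \emph{requested} records $R_{-1},R_0,R_1$. For $1\leq i\leq\ell$ and $b\in\{0,1\}$, each node of level $D+i$ has a child below which all cells have $b$ as the $i$-th bit of their own address. The address in $R_a$ is the own address plus $a$, modulo $s$.

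\smallskip
So each address occurs exactly once in a block, and the own records spell a word of length $s$.

\smallskip\noindent
(C3) All nodes of a block carry the same choice bit $c$. The root block spells the initial configuration. In the other blocks, the own letter of each cell is $f_c$ applied to its three requested letters.

\smallskip\noindent
(C4) The states in the blocks and the choice bits of their child blocks obey $(\ast)$.

\smallskip\noindent
(C5) Let $j=2i+b+1$, with $0\leq i<t$ and $b\in\{0,1\}$. The $j$-th tail node above a cell satisfies $\mathsf{req}_a$ if and only if bit $i$ of the cell's record $R_a$ is $b$. It satisfies $\mathsf{dif}$ if and only if bit $i$ of the cell's own record is not $b$. These propositions are false outside the tails.

\smallskip\noindent
(C6) For $a\in\{-1,0,1\}$, each cell satisfies $\neg(\varrho_a>s-1)$, where
\[
\varrho_a=\up^+\!:\mathsf{req}_a\;/\;\up^{2D+\ell}\;/\;\dn^{D+\ell}\;/\;\mathsf{dif}\;/\;\dn^+\!:\mathsf{level}_Z
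\]
and numerical exponents denote repeated steps.

\smallskip
Conditions (C1)--(C5) are qualifiers of polynomial size, with constants at most $2$, that must hold at every node. For (C3), the cells of the root block are those with no ancestor at distance $Z$, and all but $N+O(1)$ letters of the initial configuration are blank. For (C4), the cells of a block are the cells at distance $D+\ell+1$ below its node of level $D$. For (C2) and (C5), the cells below a node of level greater than $D$ lie in the same block and are reached by $\dn^+$. Let $\beta$ be the conjunction of all six conditions. The query
\[
\mathsf{level}_1\big[\neg\up\wedge\beta\wedge\neg\dn^+[\neg\beta]\big]
\]
is nonempty exactly when some tree satisfies them.

It remains to determine the meaning of (C6). From a cell of the root block the upward steps fail, so (C6) holds. Let $x$ be a cell of a block with parent block $B$, and let the nodes of level $i$ in $B$ have depth $z+i$. The first step of $\varrho_a$ chooses a tail node of $x$ marked $\mathsf{req}_a$, say the $j$-th. It has depth $z+2D+\ell+j$, so the upward steps end at the $j$-th stem node of $B$. The downward steps then reach all descendants of that node at depth $z+D+\ell+j$. The tails of the blocks below $B$ start at depth at least $z+2D+\ell+1$, which is larger. So the tail nodes reached are exactly the $j$-th tail nodes of $B$.

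By (C5), $\varrho_a$ therefore selects from $x$ exactly the cells of $B$ whose own record differs in some bit from the record $R_a$ of $x$. As $B$ has $s$ cells, (C6) says that every requested record is an own record of $B$. With (C2) and (C3), each child block spells the successor of its parent indicated by its choice bit. Hence a tree satisfying (C1)--(C6) gives an accepting computation. Conversely, an accepting computation gives such a tree, in which each cell requests the three actual records of the parent configuration. Since 2EXPTIME is closed under complement, the theorem follows.
\end{proof}

\begin{cor}[Dependence on the width]\label{cor:opt}
For no $\varepsilon>0$ is satisfiability of $\mu$TLINR formulas of size $n$ and width $w$ decidable in deterministic time $2^{w^{1-\varepsilon}n^{O(1)}}$.
\end{cor}
\begin{proof}
We may assume $\varepsilon<1$. Take $P(N)=N$ in the reduction and apply Theorem~\ref{thm:query}. The formula has size $N^{O(1)}$ and width at most $s=O(2^N)$. Every language decidable in time $2^{2^N}$ would then be decidable in time $2^{2^{(1-\varepsilon)N}N^{O(1)}}$, contrary to the time hierarchy theorem.
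\end{proof}

\subsection{Recursion through relative constraints}
Relative thresholds are monotone in their argument, so the semantics still makes sense if the argument has free variables. The complexity, however, changes.

\begin{thm}[Free variables]\label{thm:free}
If arguments of relative thresholds may contain free variables, then satisfiability is 2EXPTIME-hard. This holds for path automata with a bounded number of states, and hence at bounded width.
\end{thm}
\begin{proof}
A block is now a $\fc$-path of $s$ nodes, numbered by an $\ell$-bit counter. Its $0$-successor, if present, starts at the first child of its last node, and its $1$-successor starts at the next sibling of that node. There are no other nodes. Blocks have one of two colors, and a successor has the other color. Each node stores a \emph{current} letter and an \emph{old} letter.

A counting-free formula of polynomial size describes this shape. It also states that the current word of the root block is initial, that in each $c$-successor the current word results from the old word by $f_c$ and has end markers at both ends, and that $(\ast)$ holds. It remains to say that the old word of a successor equals the current word of its parent. We do this separately for each choice $c$, each color $\pi$ of the parent, and each bit of the code of a letter.

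Let $u_1,\dots,u_s$ be a block of color $\pi$ with $c$-successor $v_1,\dots,v_s$. Let $\alpha_i$ be the chosen bit of the current letter of $u_i$, and $\beta_i$ that of the old letter of $v_i$. Using tests for these bits and for the two ends of a block, there are automata $A_0,A_1,B$ with a bounded number of states such that:
\begin{itemize}
\item from $u_i$, the automaton $A_b$ selects the $u_j$ with $j>i$, the $u_j$ with $j\leq i$ and $\alpha_j\neq b$, and the $v_j$ with $\beta_j=b$;
\item from $v_i$, the automaton $B$ selects the $v_j$ with $j>i$ and all the $u_j$.
\end{itemize}
Put
\[
\eta=\mu x.\bigwedge_{b\in\{0,1\}}\dia{A_b}^{>s-1}\Big(\pi\vee\dia{B}^{>s-2}(\neg\pi\vee x)\Big).
\]
Suppose that $x$ contains exactly $m$ of the nodes $u_i$. From $v_j$ the inner constraint counts $s-j+m$ nodes, so it holds exactly for $j\leq m'=\min(m+1,s)$. Write $|\gamma|_b$ for the number of occurrences of $b$ in $\gamma$. From $u_i$ the outer constraint counts $s-|\alpha_1\cdots\alpha_i|_b+|\beta_1\cdots\beta_{m'}|_b$ nodes. Thus the body of $\eta$ holds at $u_i$ if and only if
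\[
|\alpha_1\cdots\alpha_i|_b\leq|\beta_1\cdots\beta_{m'}|_b\qquad\text{for }b=0,1.
\]
In particular, the iteration on this block does not depend on the values of $x$ elsewhere.

If $\alpha=\beta$, the iteration adds $u_1,\dots,u_s$ one at a time. Otherwise let $m+1$ be the first position where they differ. The two prefixes of length $m+1$ have different numbers of ones, so one of the inequalities fails for every $i>m$. Then $\{u_1,\dots,u_m\}$ is a fixpoint on this block. Hence $\eta$ holds at $u_s$ if and only if $\alpha=\beta$. We require $\eta$ at the last node of every block of color $\pi$ that has a $c$-successor.
\end{proof}

\section{Counting Profiles}\label{sec:profiles}

We now prepare the algorithm. A \emph{tree automaton} is a nondeterministic bottom-up automaton reading the binary tree formed by the moves $\fc$ and $\ns$. Union, product, projection and the emptiness test take polynomial time.

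We often describe a tree automaton by an \emph{annotation}, which gives each edge a value in a finite set $\Gamma$. A condition is \emph{local} if it involves only the label of one node, the moves available there, and the values on the edges entering and leaving it. The trees with an annotation satisfying given local conditions are accepted by a tree automaton with $O(|\Gamma|^2)$ states. Its state at a node records the move leading down to that node and the values on that edge in both directions.

In this section we fix a constraint $\dia{A}^\kappa p$ of size at most $n$ and width at most $w\geq1$, with $A$ flat. Labels range over $O(n)$ propositions.

\subsection{Local equations}
Let $E_u$ be the set of edges leaving $u$. For $e=(u,v)$ put $\nx(e)=E_v\setminus\{\bar e\}$. Let $\varepsilon_u\subseteq Q\times Q$ consist of the transitions whose test holds at $u$, and let $\delta_e\subseteq Q\times Q$ consist of those labeled by the move of $e$. We compose relations from left to right, and write $\lambda(S)$ for the image of a set $S$. For $G\subseteq E_u$ put
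\[
L_u(G)=\Big(\varepsilon_u\cup\bigcup_{g\in G}\delta_g\,;\lambda_{\bar g}\Big)^*,
\qquad F_u=L_u(E_u)^{-1}(F).
\]
For $S\subseteq Q$, let $h_u(S)$ be $1$ if $p$ holds at $u$ and $S\cap F_u\neq\emptyset$, and $0$ otherwise. Finally, let
\[
\cnt_e(S)=\big|\{y\in H_e\mid p\text{ holds at }y\text{ and }S\cap\In_e(y)\neq\emptyset\}\big|.
\]

\begin{lem}\label{lem:eq}
For $e=(u,v)$, $g\in\nx(e)$, $x\notin H_e$, $y\in H_g$ and $S\subseteq Q$, we have
\begin{gather}
\lambda_e=L_u(E_u\setminus\{e\})\,;\delta_e,\label{eq:lam}\\
\Out_e(u)=\lambda_e(\{q_0\}),\qquad\Out_g(x)=\lambda_g(\Out_e(x)),\label{eq:out}\\
\In_e(v)=F_v,\qquad\In_e(y)=\lambda_g^{-1}(\In_g(y)),\label{eq:in}\\
\cnt_e(S)=h_v(S)+\sum_{g\in\nx(e)}\cnt_g(\lambda_g(S)).\label{eq:cnt}
\end{gather}
For every node $u$, the number of $p$-nodes that $A$ selects from $u$ is
\begin{equation}\label{eq:tot}
h_u(\{q_0\})+\sum_{g\in E_u}\cnt_g(\lambda_g(\{q_0\})).
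\end{equation}
On each tree, the equations \eqref{eq:lam} have only one solution.
\end{lem}
\begin{proof}
A walk from $u$ back to $u$ is a sequence of tests at $u$ and of excursions. An excursion crosses an edge $g\in E_u$ and ends at its first return to $u$, so it is described by $\delta_g\,;\lambda_{\bar g}$. Hence $L_u(G)$ describes the walks from $u$ to $u$ that leave $u$ only through $G$. This gives \eqref{eq:lam} and the first half of \eqref{eq:in}.

The first half of \eqref{eq:out} is the definition. For the second halves of \eqref{eq:out} and \eqref{eq:in}, split the walk at its first visit to $H_e$ and to $H_g$, respectively.

The set $H_e$ is the disjoint union of $\{v\}$ and the sets $H_g$ for $g\in\nx(e)$. By \eqref{eq:in}, for $y\in H_g$ the set $S$ meets $\In_e(y)$ if and only if $\lambda_g(S)$ meets $\In_g(y)$. This proves \eqref{eq:cnt}. The same argument, with $\Nodes$ split into $\{u\}$ and the sets $H_g$ for $g\in E_u$, proves \eqref{eq:tot}.

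Equation \eqref{eq:lam} expresses $\lambda_e$ through relations $\lambda_{\bar g}$ with $H_g\subsetneq H_{\bar e}$. Uniqueness follows by induction on $|H_{\bar e}|$.
\end{proof}

\subsection{The number of profiles}
For a threshold $>k$, put $K=k+1$ and $[a]=\min(a,K)$, and truncate sums at $K$. For a congruence modulo $k$, let $[a]$ be the residue of $a$, and add modulo $k$. In both cases $[a+b]=[a]+[b]$, and $[a]$ determines whether $a$ satisfies $\kappa$.

\begin{defi}[Profiles]
A \emph{profile} of type $\tau$ is a function on $\mathcal S_\tau$ of the form
\[
S\longmapsto\Big[\sum_{i=1}^m M_\tau[S,U_i]\Big],
\]
where $m\geq0$ and $U_1,\dots,U_m\in\mathcal U_\tau$, with repetitions allowed. The set of these profiles is $\mathcal P_\tau$.
\end{defi}

For every edge $e$, the restriction of $[\cnt_e]$ to $\mathcal S_{\tau_e}$ is a profile: take one set $\In_e(y)$ for each $p$-node $y\in H_e$. A profile can have exponentially many entries. The next lemma shows that there are nevertheless few profiles.

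\begin{lem}\label{lem:few}
Let $r=\rk(A)$. For a congruence modulo $k$ we have $|\mathcal P_\tau|\leq k^r$. For a threshold we have
\[
|\mathcal P_\tau|\leq\min\big\{(K|Q|+1)^r,\ (2^{|Q|}+1)^{K|Q|}\big\}.
\]
In both cases $|\mathcal P_\tau|\leq2^{O(wn^2)}$.
\end{lem}
\begin{proof}
The columns of $M_\tau$ generate a free abelian group of rank at most $r$. Its image modulo $k$ is generated by at most $r$ elements, so it has at most $k^r$ elements. This settles congruences.

Truncation is not linear, so for thresholds we first shorten the list $U_1,\dots,U_m$. For each $q\in Q$, mark $K$ of the indices $i$ with $q\in U_i$, or all of them if there are fewer than $K$. Delete the unmarked indices. At most $K|Q|$ remain.

The profile is unchanged. Indeed, let $S\in\mathcal S_\tau$. If some $q\in S$ lies in at least $K$ members of the original list, both sums are at least $K$. Otherwise every $U_i$ that meets $S$ was kept, and the sums are equal.

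There are at most $(2^{|Q|}+1)^{K|Q|}$ short lists, which is the second bound. For the first, consider the \emph{untruncated} sum of the columns in a short list. It lies in the column space of $M_\tau$, so it is determined by its entries on a fixed basis of the rows. There are at most $r$ such entries, and each belongs to $\{0,\dots,K|Q|\}$. So there are at most $(K|Q|+1)^r$ such sums, and every profile is the truncation of one of them.

The last claim follows from the definition of width, since $|Q|$, $\log k$ and $\log K$ are $O(n)$.
\end{proof}

\begin{lem}\label{lem:comp}
All the sets $\mathcal S_\tau$, $\mathcal U_\tau$ and $\mathcal P_\tau$ can be computed in time $2^{O(wn^2)}$, without knowing $w$.
\end{lem}
\begin{proof}
There are at most $4\cdot2^{2|Q|^2}$ candidate types. Fix one of them, $\tau$, and a set $S\subseteq Q$. A tree automaton with $2^{O(|Q|^2)}$ states can guess the relations $\lambda_e$ and check \eqref{eq:lam}. It can also guess one nonempty simple directed path with a subset of $Q$ on each of its edges, check \eqref{eq:out} along the path, and check that the last edge has type $\tau$ and carries $S$. This automaton accepts some tree if and only if $\tau$ occurs and $S\in\mathcal S_\tau$.

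Membership in $\mathcal U_\tau$ is tested in the same way, using \eqref{eq:in} and the first edge of the path. To obtain $\mathcal P_\tau$, start from the zero function and add columns of $M_\tau$, with truncated or modular addition, until nothing new appears. Lemma~\ref{lem:few} bounds the time.
\end{proof}

\section{Satisfiability}\label{sec:sat}

We build one tree automaton for each relative constraint and one for the rest of the formula. The algorithm tests their product for emptiness.

\subsection{Relative constraints}
Keep the notation of Section~\ref{sec:profiles}, and let $c$ be a proposition.

\begin{lem}\label{lem:rel}
One can construct in time $2^{O(wn^2)}$ a tree automaton accepting exactly the trees in which $\sem c=\sem{\dia{A}^\kappa p}$.
\end{lem}
\begin{proof}
Annotate each edge $e$ with a relation $\lambda_e$ and a profile $f_e$. Compute $\tau_e$ and $h_v$ from the annotated relations, and impose the following local conditions.
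\begin{enumerate}
\item[(a)] Equation \eqref{eq:lam} holds, and $f_e\in\mathcal P_{\tau_e}$, for every edge $e$.
\item[(b)] For every edge $e=(u,v)$,
\[
f_e(S)=[h_v(S)]+\sum_{g\in\nx(e)}f_g(\lambda_g(S))
\]
for each $S\in\mathcal S_{\tau_e}$ for which all terms on the right are defined.
\item[(c)] A node $u$ is labeled $c$ if and only if $[h_u(\{q_0\})]+\sum_{g\in E_u}f_g(\lambda_g(\{q_0\}))$ satisfies $\kappa$.
\end{enumerate}
By Lemma~\ref{lem:eq}, condition (a) forces the annotated relations to be the true ones. The terms in (c) are then defined, by \eqref{eq:out}. Lemmas~\ref{lem:few} and~\ref{lem:comp} give the time bound.

\emph{Completeness.} Suppose that $\sem c=\sem{\dia{A}^\kappa p}$. Take the true relations, and let $f_e$ be the restriction of $[\cnt_e]$ to $\mathcal S_{\tau_e}$. Then (a) holds. Conditions (b) and (c) follow from \eqref{eq:cnt} and \eqref{eq:tot}.

\emph{Soundness.} Consider an annotation satisfying (a)--(c). We prove by induction on $|H_e|$ that
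\[
f_e(\Out_e(x))=[\cnt_e(\Out_e(x))]\qquad\text{for all }x\notin H_e.
\]
Put $S=\Out_e(x)$, which lies in $\mathcal S_{\tau_e}$. For $g\in\nx(e)$, equation \eqref{eq:out} gives $\lambda_g(S)=\Out_g(x)\in\mathcal S_{\tau_g}$. So all terms in (b) are defined, and the induction hypothesis applies to each term of the sum. Comparing (b) with \eqref{eq:cnt} proves the claim. Now take $x=u$ and the edges in $E_u$. The claim shows that the value in (c) is the image under $[\,\cdot\,]$ of the count \eqref{eq:tot}. Hence $c$ holds exactly where the constraint does.
\end{proof}

\subsection{Global constraints}
A global constraint with a free variable may change its value during a fixpoint iteration, so guessing one truth value is not enough. For instance, $\mu x.(x>0)$ is false, although the guess ``true'' is consistent with its unfolding. We guess instead how the global constraints depend on each other.

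We use two standard results. First, a $\mu$-calculus formula holds at a point of a Kripke structure if and only if Eve wins its evaluation parity game, and parity games are positionally determined \cite{EJ91}. Second, a two-way alternating parity automaton on binary trees, whose moves may also stay at a node, can be converted into an equivalent nondeterministic automaton \cite{Var98}. If its number of states and the size of its transition formulas are $n^{O(1)}$, and its alphabet has size $2^{O(n)}$, this takes time $2^{n^{O(1)}}$. The latter result is stated for infinite trees. For finite trees, pad with blank nodes and precompute the states that accept the blank tree.

Let $\phi$ be a closed formula of size $n$ without relative constraints. Rename its bound variables apart, and push negations down to the propositions in $h_0=(\phi>0)$. This introduces the duals of all operators. We call the global constraints and their duals \emph{hubs}. A hub $h$ has an argument $\psi_h$, and it is true when $\sem{\psi_h}$ is \emph{admissible} for $h$. A set $W$ is admissible for a constraint if $|W|>k$, and for its dual if $|\Nodes\setminus W|\leq k$. Supersets of admissible sets are admissible.

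The evaluation game has the usual positions $(v,\psi)$ and priorities at most $2n$. At a hub $h$, which has priority $0$, Eve chooses an admissible set $W$, Adam chooses $v\in W$, and the play continues at $(v,\psi_h)$. A player who cannot move loses. Eve wins an infinite play if the largest priority seen infinitely often is even.

This is an ordinary evaluation game. Indeed, add to the tree one world for each set of nodes, with $a_h$-transitions from every node to the sets admissible for $h$, and $b$-transitions from each set to its elements. At the nodes of the tree, $h$ then means $\dia{a_h}[b]\psi_h$. The moves from $(v,h)$ do not depend on $v$, so we merge these positions into a single position $h$. The tree satisfies $\phi$ if and only if Eve wins from $h_0$.

\begin{defi}[Certificates]
A \emph{certificate} consists of a set $G$ of hubs containing $h_0$ and a set of labeled arcs $E\subseteq G\times\{0,\dots,2n\}\times G$, such that the largest label on every nonempty closed walk is even.

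For $h\in G$, the \emph{segment game} of $h$ is played like the evaluation game, but stops at the first hub $h'$ reached. Eve then wins if and only if $(h,i,h')\in E$, where $i$ is the largest priority seen. Plays that reach no hub are judged as before. Let $W_h$ be the set of nodes $v$ such that Eve wins this game from $(v,\psi_h)$.
\end{defi}

\begin{lem}\label{lem:cert}
A tree satisfies $\phi$ if and only if there is a certificate such that $W_h$ is admissible for $h$, for every $h\in G$.
\end{lem}
\begin{proof}
Given such a certificate, Eve chooses $W_h$ at each hub $h$, and then follows a winning strategy of the segment game until the next hub. That hub is again in $G$. If a play visits finitely many hubs, she wins its last segment, and hence the play. Otherwise the segments trace an infinite walk in $E$. Let $i$ be the largest label of an arc used infinitely often. Between two sufficiently late uses of that arc lies a closed walk with largest label $i$, so $i$ is even. As $i$ is also the largest priority seen infinitely often, Eve wins.

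Conversely, let $\sigma$ be a positional winning strategy from $h_0$. Let $G$ consist of the hubs reachable under $\sigma$. For $h\in G$, put $(h,i,h')$ in $E$ if some play following $\sigma$ leads from $h$ to $h'$, with no hub in between and with largest priority $i$. Since $\sigma$ is positional, these segments can be concatenated. A closed walk with odd largest label would thus give a play from $h_0$ that follows $\sigma$ and is lost by Eve. So $(G,E)$ is a certificate.

For $h\in G$ and $v\in\sigma(h)$, the strategy $\sigma$ wins the segment game from $(v,\psi_h)$. Indeed, each play either ends with an arc of $E$, or reaches no hub and is a suffix of a play that Eve wins. Hence $W_h$ contains the admissible set $\sigma(h)$.
\end{proof}

\begin{lem}\label{lem:glob}
For a closed formula $\phi$ of size $n$ without relative constraints, one can construct in time $2^{n^{O(1)}}$ a tree automaton accepting exactly the trees that satisfy $\phi$.
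\end{lem}
\begin{proof}
Fix a certificate, and add a fresh proposition $s_h$ for each $h\in G$. The segment games are the acceptance games of a two-way alternating parity automaton with $O(n^3)$ states $(h,\psi,i)$. Here $i$ records the largest priority seen so far, and the priority of the state is that of $\psi$. One more state visits all nodes and starts the segment game of $h$ wherever $s_h$ holds. This automaton checks that $\sem{s_h}\subseteq W_h$ for all $h\in G$. Convert it into a tree automaton.

Whether $\sem{s_h}$ is admissible is checked by a bottom-up counter truncated at $k+1$. Take the product with these counters and project away the propositions $s_h$. Since admissibility passes to supersets, the result accepts exactly the trees in which every $W_h$ is admissible. By Lemma~\ref{lem:cert}, the union over the $2^{O(n^3)}$ certificates is the required automaton.
\end{proof}

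\subsection{Correctness and complexity}

\begin{thm}[Complexity]\label{thm:main}
Given a closed $\mu$TLINR formula $\phi$ of size $n$ and width $w$, one can construct in deterministic time $2^{w\cdot n^{O(1)}}$ a tree automaton accepting exactly the trees that satisfy $\phi$. Satisfiability is decidable within the same bound. The width need not be given.
\end{thm}
\begin{proof}
Introduce a fresh proposition $c_\theta$ for each relative constraint $\theta$ of $\phi$, at any depth. Introduce a fresh proposition $p_\chi$ for each argument $\chi$ of such a constraint, and for each formula $\chi$ replaced when its automaton is flattened. For a formula $\psi$, let $\psi^\circ$ result from replacing its outermost relative constraints $\theta$ by $c_\theta$. Consider the following conditions on a tree with the extended labels:
\begin{enumerate}
\item[(i)] $\sem{p_\chi}=\sem{\chi^\circ}$ for each $\chi$;
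\item[(ii)] $\sem{c_\theta}=\sem{\dia{A^\flat}^\kappa p_\chi}$ for each $\theta=\dia{A}^\kappa\chi$.
\end{enumerate}
All the formulas $\chi$ and $\theta$ are closed, so their values do not depend on a valuation. By induction on the nesting of relative constraints, (i) and (ii) hold if and only if $\sem{p_\chi}=\sem\chi$ and $\sem{c_\theta}=\sem\theta$ for all $\chi$ and $\theta$. Thus every tree has exactly one extension satisfying (i) and (ii), and in it $\sem{\phi^\circ}=\sem\phi$.

The formula
\[
\phi^\circ\wedge\bigwedge_\chi\neg\big((\neg(p_\chi\leftrightarrow\chi^\circ))>0\big)
\]
has polynomial size and no relative constraints. It is satisfied exactly when (i) holds and $\sem{\phi^\circ}\neq\emptyset$. Apply Lemma~\ref{lem:glob} to it, and apply Lemma~\ref{lem:rel} to each of the at most $n$ conditions (ii). Form the product of these automata and project away the fresh propositions. This takes time $2^{n^{O(1)}}\cdot2^{O(wn^3)}$. Finally, test the result for emptiness.
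\end{proof}

By Corollary~\ref{cor:opt}, the power of $w$ in this bound is optimal.

\begin{cor}\label{cor:exp}
Fix $d\geq1$. Satisfiability is EXPTIME-complete for the $\mu$TLINR formulas in which each relative constraint has either
\begin{itemize}
\item a path automaton of ambiguity at most $d$, with a threshold or congruence in binary, or
\item an arbitrary path automaton, with a threshold in unary.
\end{itemize}
Global constraints are unrestricted and in binary. For all of $\mu$TLINR, satisfiability is 2EXPTIME-complete.
\end{cor}
\begin{proof}
By Proposition~\ref{prop:amb}, the first class has polynomial width. It is EXPTIME-hard because, with thresholds $>0$, it contains propositional dynamic logic on finite ordered trees \cite{ABD05}. In general $w\leq2^n$, and hardness follows from Theorems~\ref{thm:query} and~\ref{thm:hard}.
\end{proof}

Theorems~\ref{thm:query}, \ref{thm:hard} and~\ref{thm:main} together give the complexity of the query language.

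\begin{cor}
Emptiness, containment and equivalence of CPath queries are 2EXPTIME-complete. They are in EXPTIME when every qualifier $\varrho>k$ has a monotone path or a constant in unary.
\end{cor}

We can also impose one global comparison, such as ``there are more $p$-nodes than $q$-nodes''. This property is not regular, so $\mu$TLIN cannot express it.

\begin{cor}
Let $\phi,\psi_1,\dots,\psi_m$ be closed formulas of width at most $w$, and let $a_1,\dots,a_m,b$ be integers in binary, with total input size $n$. One can decide in time $2^{w\cdot n^{O(1)}}$ whether some tree satisfies both $\phi$ and $\sum_i a_i|\sem{\psi_i}|\geq b$.
\end{cor}
\begin{proof}
Add conjuncts to $\phi$ that name each $\psi_i$ by a fresh proposition. The sum is then the total of integer weights attached to the labels. Build the automaton of Theorem~\ref{thm:main} and delete the states that occur in no accepting run. Let $z$ states remain. If $z=0$, the answer is negative.

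We use the usual Bellman--Ford iteration. Let $V_t(q)$ be the largest weight of a binary subtree that has at most $t$ nodes on each branch and a run ending in $q$, or $-\infty$ if there is none. Then $V_{t+1}$ is obtained from $V_t$ by a fixed operator made of sums and maxima. Up to $t=z+1$, the numbers have $O(z+n)$ bits. If $V_{z+1}=V_z$, the sequence is stable, and we read off the largest weight of an accepted tree.

Otherwise $V_{z+1}(q)>V_z(q)$ for some $q$. Take a run attaining $V_{z+1}(q)$ on as few nodes as possible. It has a branch of $z+1$ nodes, on which a state repeats. By minimality, removing the part between the two occurrences lowers the weight, so this part has positive weight. Repeating it gives accepted trees of unbounded weight, and the answer is positive.
\end{proof}

\section{Conclusions}
The EXPTIME bound for global numerical constraints extends to nested constraints evaluated at every node of a finite tree, provided that these relative constraints are closed and have polynomial width. This covers binary thresholds and congruences along two-way regular paths of bounded ambiguity, and unary thresholds along all two-way regular paths. Dropping either proviso makes satisfiability 2EXPTIME-hard. In CPath, one change of direction in a counted path is already enough.

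Our lower bound on the dependence on the width is a worst-case statement. We have not shown that every family of paths of superpolynomial rank is hard, and a classification of such families remains open. We have also not treated infinite trees, where the local equations of Section~\ref{sec:profiles} no longer determine the counts.

\end{document}
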